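# THE SHARP EXPONENT 3/2 FOR PATHS OF STRONGLY STABLE STATIONARY POINTS UNDER CLICQ

Claude

*Autonomous unpublished manuscript*

**Abstract.** Günzel, Hernández Escobar, and Rückmann showed that a strongly stable stationary point of a generalized equation with a closed cone-valued mapping depends continuously on the data. We determine how rough its path along a $\mathcal C^2$ homotopy can be. Under their closed linear independence constraint qualification (CLICQ), the path locally splits into $O(\delta^{-3/2})$ pieces of diameter at most $\delta$. No bound of smaller order is valid. In one example, every nearby $\mathcal C^2$ homotopy from the given problem into a certain open set of problems has a path of infinite length. For strongly stable local minimizers over a closed set, the generalized Mangasarian–Fromovitz constraint qualification suffices. The exponent then becomes $(3-\alpha)/2$ under a one-sided Hölder condition of order $\alpha$ on the cones, and it is attained for each $\alpha\in[0,1)$ by the epigraph of a $\mathcal C^{1,\alpha}$ function of two variables.

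**Key words.** generalized equation, strong stability, homotopy, solution path, variation, lower bound

**MSC codes.** 90C31, 49K40, 49J53, 26A45

## 1. Introduction

Let $\Theta:\mathbb R^m\rightrightarrows\mathbb R^m$ be a cone-valued mapping with closed graph. For $f\in\mathcal C^2(\mathbb R^n,\mathbb R)$ and $F\in\mathcal C^2(\mathbb R^n,\mathbb R^m)$ we study the problem

$$\mathcal P^\Theta(f,F):\quad\text{find } x \text{ with } Df(x)=\theta^\top DF(x)\text{ for some }\theta\in\Theta(F(x)). \tag{1.1}$$

A solution $x$ is a *stationary point*, and $\theta$ is a *Lagrange vector*. Günzel, Hernández Escobar, and Rückmann [5] carried Kojima's strong stability [9] over to (1.1). They proved that a strongly stable point is a continuous function of the data and that, under CLICQ, its Lagrange vector is continuous as well [5, Theorems 4.6 and 4.10].

A homotopy $P_t$, $t\in[0,T]$, therefore moves the point along a continuous path $\gamma$. We ask how much more than continuity is true. Let $N(\gamma,\delta)$ be the least number of intervals into which $[0,T]$ can be divided so that the image of each has diameter at most $\delta$. This is the number of steps needed to trace the path with resolution $\delta$. A path of finite length has $N(\gamma,\delta)=O(\delta^{-1})$.

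*Example 1.1.* For a standard nonlinear program, CLICQ is the usual LICQ. Under LICQ, strong stability is equivalent to Robinson's strong regularity [11]; see [7, 8]. The path of a $\mathcal C^2$ homotopy is then Lipschitz continuous.

Without LICQ, Lipschitz continuity can fail [12]. The closest earlier results known to us are Hölder estimates with exponent $1/2$ for minimizers under second order conditions. They are due to Gfrerer [3] for nonlinear programs; see [2, section 5.1], [10], and [4] for more general constraints and related pointwise estimates. Hölder continuity with exponent $1/2$ gives only $N(\gamma,\delta)=O(\delta^{-2})$, and it allows a path to fill a square. On the side of examples, Bolte and Pauwels [1] constructed a Tikhonov regularization path of infinite length, but its endpoint is not strongly stable.

We show that under CLICQ the correct exponent for (1.1) is neither $1$ nor $2$. The paper has three results:

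- For every closed $\Theta$, the path of a strongly stable point that satisfies CLICQ obeys $N(\gamma,\delta)=O(\delta^{-3/2})$ along any sufficiently short $\mathcal C^2$ homotopy (Theorem 3.4).
- No function of smaller order can replace $\delta^{-3/2}$. Moreover, the long path cannot always be avoided by choosing another nearby $\mathcal C^2$ homotopy (Theorem 4.1).
- For strongly stable local minimizers over a closed set, CLICQ can be weakened to the generalized Mangasarian–Fromovitz constraint qualification (GMFCQ). A one-sided Hölder condition of order $\alpha$, void for $\alpha=0$, gives the exponent $(3-\alpha)/2$, which is sharp for each $\alpha\in[0,1)$ (Theorems 5.2 and 6.2).

The lower bounds concern tracing the path, not computing its endpoint by other means. For stationary points that satisfy only GMFCQ and are not minimizers, we obtain no more than $O(\delta^{-2})$.

Section 2 collects notation and three lemmas. Sections 3 and 4 prove the upper and the lower bound under CLICQ. Sections 5 and 6 do the same for local minimizers.

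## 2. Notation and auxiliary results

Throughout, $\Theta$ has closed graph, $B(x,r)$ is a closed Euclidean ball, and $e_k$ is the $k$th unit vector. For $P=\mathcal P^\Theta(f,F)$ and $\bar P=\mathcal P^\Theta(\bar f,\bar F)$, let $\|P-\bar P\|^V$ be the supremum over $V$ of the absolute values of all components of $(f-\bar f,F-\bar F)$ and of their first and second partial derivatives. The same seminorm is used for single functions. We recall three notions from [5].

A stationary point $\bar x$ of $\bar P$ is *strongly stable* if there is a ball $V=B(\bar x,r)$ with the following property. For each $\delta\in(0,r]$, every $P$ with $\|P-\bar P\|^V$ sufficiently small has exactly one stationary point $\hat x(P)$ in $V$, and $\hat x(P)\in B(\bar x,\delta)$. The two constraint qualifications at $\bar x$ are

$$\text{GMFCQ:}\quad \ker D\bar F(\bar x)^\top\cap\Theta(\bar F(\bar x))\subset\{0\},$$

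$$\text{CLICQ:}\quad \ker D\bar F(\bar x)^\top\cap\limsup_{y\to\bar F(\bar x)}\operatorname{span}\Theta(y)=\{0\}.$$

The second implies the first.

**Lemma 2.1** (cf. [5, Theorems 4.3, 4.6, and 4.10]). *Let $\bar x$ be strongly stable and let GMFCQ hold. On some neighborhood $W$ of $\bar P$ with respect to $\|\cdot\|^V$, the mapping $\hat x$ is continuous and the Lagrange vectors at $\hat x(P)$ are uniformly bounded. Under CLICQ, $W$ can be chosen so that the Lagrange vector is unique and continuous in $P$.*

*Proof.* Let $P^k\to\bar P$, so that $\hat x(P^k)\to\bar x$. Unbounded Lagrange vectors would, after normalization, have a cluster point that violates GMFCQ. Normalized differences of two Lagrange vectors of $P^k$ would violate CLICQ in the same way. Continuity follows from uniqueness, boundedness, and the closedness of the graph of $\Theta$. □

For a closed set $C\subset\mathbb R^m$ with limiting normal cone $N_C$, we say that $\Theta$ is *associated with $C$* if $\operatorname{dom}\Theta=C$ and $-N_C(y)\subset\Theta(y)$ for all $y\in C$. In this case, a local minimizer of $f$ on $F^{-1}(C)$ at which GMFCQ holds is stationary [13, Theorems 6.12 and 6.14]. Since the graph of $\Theta$ is closed, GMFCQ persists under small changes of the point and of $F$ [5, Lemma 4.1]. The next lemma is standard.

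**Lemma 2.2.** *Let $\Theta$ be associated with $C$, let GMFCQ hold at $\bar x$, and let $\bar x$ be the only minimizer of $\bar f$ on $B\cap\bar F^{-1}(C)$, where $B$ is a closed ball centered at $\bar x$. If $\|P^k-\bar P\|^B\to0$, then for large $k$ the function $f^k$ has minimizers on $B\cap(F^k)^{-1}(C)$. They are stationary for $P^k$ and converge to $\bar x$.*

*Proof.* Let $x^k$ minimize $\operatorname{dist}(F^k(x),C)+\|x-\bar x\|^2$ on $B$. Then $x^k\to\bar x$. Suppose that $F^k(x^k)\notin C$, and let $y^k$ be a nearest point of $C$. Then $x^k$ also minimizes $\|F^k(x)-y^k\|+\|x-\bar x\|^2$. Hence the unit vector $\eta^k\in N_C(y^k)$ in the direction $F^k(x^k)-y^k$ satisfies $DF^k(x^k)^\top\eta^k=-2(x^k-\bar x)$ for large $k$. By GMFCQ, this happens only finitely often.

Thus $x^k$ is eventually feasible. It follows that minimizers exist and that each of their cluster points minimizes $\bar f$ on $B\cap\bar F^{-1}(C)$. They converge to $\bar x$, and so they are eventually stationary. □

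For a function $\phi$ on an interval $J$, let $\Lambda(\phi,s,J)$ be the largest number of nonoverlapping intervals $[a,b]\subset J$ with $\|\phi(b)-\phi(a)\|\ge s$. An interval on which $\gamma$ changes by more than $\delta$ has in its interior a point of every division that is admissible for $N(\gamma,\delta)$. Therefore

$$\Lambda(\gamma,s,[0,T])\le N(\gamma,\delta)\quad\text{for } s>\delta. \tag{2.1}$$

Conversely, put $t_0=0$ and let $t_i$ be the first time after $t_{i-1}$ with $\|\gamma(t_i)-\gamma(t_{i-1})\|=s$, as long as one exists. We call the intervals $[t_{i-1},t_i]$ the *$s$-steps* of $\gamma$. Then

$$N(\gamma,2s)\le 1+\#\{s\text{-steps}\}\le1+\sum_{k=1}^n\Lambda(\gamma_k,s/\sqrt n,[0,T]). \tag{2.2}$$

An interval $[a,b]$ is an *excursion* of a real function $\mu$ if $\mu(a)=\mu(b)<\mu(t)$ for all $t\in(a,b)$.

**Lemma 2.3.** *Let $u,\mu:[0,T]\to\mathbb R$ be continuous and let $K\ge1$. Assume the following for all $[a,b]\subset[0,T]$, where $h=b-a$.*

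(i) $|u(b)-u(a)|^2\le K\big(h|\mu(b)-\mu(a)|+h^2\big)$.

(ii) *If $[a,b]$ is an excursion of $\mu$, then there is $\lambda\in\mathbb R$ such that, for all $t\in[a,b]$,*
$$|u(t)-u(a)-\lambda(\mu(t)-\mu(a))|\le Kh,\qquad |u(t)-u(a)|\,(\mu(t)-\mu(a))\le Kh.$$

*Then $\Lambda(u,s,[0,T])=O(s^{-3/2})$ as $s\to0$.*

*Proof.* Apply (i) to $[a,t]$, multiply by $|u(t)-u(a)|$, and use (ii). This gives a constant $K_1$ such that

$$|u(t)-u(a)|^3\le K_1(b-a)^2\quad\text{on every excursion }[a,b]. \tag{2.3}$$

Divide $[0,T]$ into $O(1/s)$ intervals $J$ of length at most $s/(32K)$, on each of which $\mu$ attains its minimum at an endpoint. It suffices to prove $\Lambda(u,s,J)=O(s^{-1/2})$ uniformly in $J$.

We use the rising sun decomposition of F. Riesz. If the minimum is at the left endpoint, let $\underline\mu(t)$ be the minimum of $\mu$ on $J\cap[t,\infty)$. Otherwise take the minimum on $J\cap(-\infty,t]$. The function $\underline\mu$ is continuous and monotone, and $Z=\{\mu=\underline\mu\}$ contains both endpoints of $J$. Since $\underline\mu$ is locally constant off $Z$, the components of $J\setminus Z$ are the interiors of excursions $[a_i,b_i]$. Let $h_i$ be their lengths and $\lambda_i$ the numbers from (ii).

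Let $\tilde u$ agree with $u$ on $Z$ and be affine on each $[a_i,b_i]$. By (i), its slope there is at most $\sqrt K$ in absolute value. Applying (i) also to the first and the last point of $Z\cap[t,t']$, if there are any, we get

$$|\tilde u(t')-\tilde u(t)|\le\sqrt K\Big(t'-t+\sqrt{(t'-t)\,|\underline\mu(t')-\underline\mu(t)|}\Big),\qquad t<t'.$$

By monotonicity of $\underline\mu$ and the Cauchy–Schwarz inequality, $\tilde u$ has total variation $O(\sqrt s)$. Hence $\Lambda(\tilde u,s/4,J)=O(s^{-1/2})$.

Next, let $\phi=0$ on $Z$ and $\phi=\lambda_i(\mu-\mu(a_i))$ on $[a_i,b_i]$. The remainder $u-\tilde u-\phi$ vanishes on $Z$. On $[a_i,b_i]$ it is continuous and bounded by $2Kh_i\le s/16$. Thus $\phi$ is continuous, and it remains to bound $\Lambda(\phi,s/2,J)$.

Put $\eta=s/8$. A *node* is a pair $(l,U)$, where $l\ge0$ is an integer and $U$ is a component of $\{|\phi|>l\eta\}$ whose *height* $H=\max_U|\phi|-l\eta$ is at least $\eta$. On an interval where $\phi$ changes by at least $4\eta$, the function $|\phi|$ crosses some band $[l\eta,(l+1)\eta]$. Such an interval contains an endpoint and an interior point of $U$ for some node $(l,U)$. Hence $\Lambda(\phi,s/2,J)$ is at most twice the number of nodes.

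For a node, the closure of $U$ is an excursion contained in some $[a_i,b_i]$. Between the left endpoint of $U$ and a maximizer of $|\phi|$ on $U$, the function $u$ changes by at least $H-2Kh_i\ge H/2$. By (2.3), $|U|\ge K_1^{-1/2}(H/2)^{3/2}$. If two different nodes intersect, they are nested and their heights differ by at least $\eta$. So the nodes with $H\in[j\eta,(j+1)\eta)$ are pairwise disjoint, and the number of all nodes is at most

$$\sum_{j\ge1}K_1^{1/2}\,|J|\,(j\eta/2)^{-3/2}=O(s^{-1/2}).\qquad\square$$

## 3. The path of a strongly stable point under CLICQ

A *smooth homotopy* is a family $P_t=\mathcal P^\Theta(f(\cdot,t),F(\cdot,t))$ with $(f,F)\in\mathcal C^2(\mathbb R^n\times\mathbb R,\mathbb R^{1+m})$ and $P_0=\bar P$. In this section, $\bar x$ is strongly stable for $\bar P$ and satisfies GMFCQ. We assume $\bar x=0$, take $T>0$ sufficiently small, and put $\gamma(t)=\hat x(P_t)$ for $t\in[0,T]$. Constants may depend on $\Theta$ and on the homotopy.

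Let $\mathbf L(x,t,\theta)=f(x,t)-\langle\theta,F(x,t)\rangle$. Choose Lagrange vectors $\theta(t)$ and define the bounded function

$$\mu(t)=\partial_t\mathbf L(\gamma(t),t,\theta(t)).$$

Our perturbations replace the parameter $t$ by a function of $x$. For real functions $\ell,q$ that are $\mathcal C^2$ near $V$, let $P[\ell,q]$ be the problem with data

$$x\mapsto f(x,\ell(x))-q(x),\qquad x\mapsto F(x,\ell(x)).$$

Only the data near $V$ matter. By the chain rule, $P[\ell,q]\in W$ whenever $\|\ell\|^V$ and $\|q\|^V$ are small. A point $x$ is stationary for $P[\ell,q]$ with Lagrange vector $\theta$ if and only if, with $t=\ell(x)$,

$$\theta\in\Theta(F(x,t)),\qquad D_x\mathbf L(x,t,\theta)+\partial_t\mathbf L(x,t,\theta)\,D\ell(x)=Dq(x). \tag{3.1}$$

For $t_1<t_2$ in $[0,T]$ we write $x^i=\gamma(t_i)$, $\mu_i=\mu(t_i)$, $h=t_2-t_1$, and $s=\|x^2-x^1\|$.

**Lemma 3.1.** *There is $\kappa>0$ such that $s^2\le\kappa^{-1}h|\mu_2-\mu_1|+\kappa^{-2}h^2$ for all $t_1<t_2$ in $[0,T]$.*

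*Proof.* If the inequality fails, then $h<\kappa s$ and $h|\mu_2-\mu_1|<\kappa s^2$. Define

$$\ell(x)=t_1+\frac h{s^2}\langle x^2-x^1,x-x^1\rangle,\qquad q=\mu_1(\ell-t_1)+\frac{\mu_2-\mu_1}{2h}(\ell-t_1)^2. \tag{3.2}$$

Then $\ell(x^i)=t_i$ and $Dq(x^i)=\mu_iD\ell$. By (3.1), the distinct points $x^1,x^2$ are both stationary for $P[\ell,q]$. But $\|\ell\|^V\le T+O(\kappa)$ and $\|q\|^V=O(\kappa)$, so $P[\ell,q]\in W$ for small $T$ and $\kappa$. This contradicts uniqueness. □

In particular, $\gamma$ is Hölder continuous with exponent $1/2$. To go further, we assume CLICQ for the rest of this section.

Fix a coordinate $k$ and consider the problems $P[w+\sigma x_k,\,px_k]$, where $(p,w,\sigma)$ lies in a small cube $[-r_0,r_0]^3$. Let $x$ be the stationary point, $\theta$ its Lagrange vector, and $t=w+\sigma x_k$. By Lemma 2.1,

$$u=x_k,\qquad\mu=\partial_t\mathbf L(x,t,\theta),\qquad v=f(x,t)-px_k$$

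are continuous functions of $(p,w,\sigma)$, bounded in absolute value by some $M$. At $(0,t,0)$, the first two equal $\gamma_k(t)$ and $\mu(t)$.

The equation in (3.1) now reads $D_x\mathbf L=(p-\sigma\mu)e_k^\top$. Both $p-\sigma\mu$ and $t=w+\sigma u$ are unchanged when $(p,w,\sigma)$ moves in the direction $(\mu,-u,1)$. So the pair $(x,\theta)$ is constant along the line with this direction, which we call a *ruling*. On a ruling, $u$ and $\mu$ are constant and

$$\frac{dp}{d\sigma}=\mu,\qquad\frac{dw}{d\sigma}=-u,\qquad\frac{dv}{d\sigma}=-\mu u. \tag{3.3}$$

Each point of the cube determines the direction of its ruling. Hence distinct rulings do not meet in the cube.

**Lemma 3.2.** *If $r_0$ is small, then $v$ is Lipschitz continuous in $w$, uniformly in $p$ and $\sigma$.*

*Proof.* For small $(p,w',\sigma,\rho)$ and $x$ near $V$, the equation

$$\ell=w'+\sigma x_k+\rho\,(f(x,\ell)-px_k)$$

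has a unique solution $\ell(x)\in[-1,1]$, by the contraction principle. The solution is jointly $\mathcal C^2$ in $x$ and the parameters, and it vanishes when the parameters do. Hence there are $r_0>0$ and $\rho_0\in(0,1/M)$ such that $P[\ell,px_k]\in W$ whenever $|p|,|\sigma|\le r_0$, $|\rho|\le\rho_0$, and $|w'|\le r_0+\rho_0M$.

Let $x,t,\theta,\mu,v$ belong to $(p,w,\sigma)$, and take $w'=w-\rho v$. Then $\ell(x)=t$. We claim that $x$ is stationary for $P[\ell,px_k]$. Let $G$ and $G'$ be the gradients at $x$ of the objective functions of $P[w+\sigma x_k,px_k]$ and $P[\ell,px_k]$. Since $D\ell(x)=\sigma e_k^\top+\rho G'$, we have $G'=G+\rho\,\partial_tf\,G'$ and

$$\theta^\top\big(D_xF+\partial_tF\,D\ell(x)\big)=G+\rho\langle\theta,\partial_tF\rangle G'=(1-\rho\mu)G'.$$

As $\Theta$ is cone-valued, $\theta/(1-\rho\mu)$ is a Lagrange vector. This proves the claim.

Now let $w_1\ne w_2$ and $v_i=v(p,w_i,\sigma)$, and suppose that $|w_2-w_1|\le\rho_0|v_2-v_1|$. For $\rho=(w_2-w_1)/(v_2-v_1)$ we have $w_1-\rho v_1=w_2-\rho v_2$. By the claim and uniqueness, the two stationary points are the same point $x$. Then $w_1+\sigma x_k=\ell(x)=w_2+\sigma x_k$, a contradiction. □

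Harrison [6, Lemma 13] showed that, for a fibration of all of $\mathbb R^3$ by lines, a configuration like the next one forces the lines to lie in parallel planes. The following lemma is a local, quantitative relative of that fact. Its proof does not use [6].

**Lemma 3.3.** *The functions $\gamma_k$ and $\mu$ satisfy condition* (ii) *of Lemma 2.3 for some $K$.*

*Proof.* Choose $\sigma_0>0$ and $T$ with $3\sigma_0\le r_0$ and $T+5M\sigma_0\le r_0$. Every ruling used below passes through a point with $|\sigma|\le\sigma_0$, $|p|\le M\sigma_0$, and $|w|\le T+M\sigma_0$. It therefore stays in the cube for $|\sigma|\le3\sigma_0$. The values on a ruling $R$ are denoted by $p_R(\sigma)$, $w_R(\sigma)$, $v_R(\sigma)$, $u_R$, and $\mu_R$.

If two distinct rulings have the same function $p_R$, then the difference of their functions $w_R$ is affine and has no zero in $[-3\sigma_0,3\sigma_0]$. Consequently, whenever $p_R\equiv p_{R'}$ and $|\sigma|,|\sigma'|\le2\sigma_0$,

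$$|(w_R-w_{R'})(\sigma')|\le5|(w_R-w_{R'})(\sigma)|,\qquad|u_R-u_{R'}|\le\frac{|(w_R-w_{R'})(0)|}{3\sigma_0}. \tag{3.4}$$

*Step 1: Normalization.* Let $[a,b]$ be an excursion and $h=b-a$. All constants in $O(h)$ below are independent of the excursion and of the rulings. Let $A$ and $B$ be the rulings through $(0,a,0)$ and $(0,b,0)$. Pass to the coordinates $\tilde p=p-p_A(\sigma)$, $\tilde w=w-w_A(\sigma)$ and to the functions

$$\tilde u=u-u_A,\qquad\tilde\mu=\mu-\mu_A,\qquad\tilde v=v-v_A(\sigma)+u_A\tilde p-\mu_A\tilde w.$$

This preserves (3.3), (3.4), and Lemma 3.2. We drop the tildes.

Now $p,w,u,\mu,v$ vanish on $A$. Since $\mu(a)=\mu(b)$, we have $p_B\equiv0$, and $0<w_B(\sigma)\le5h$ for $|\sigma|\le2\sigma_0$. For these $\sigma$ let

$$S_\sigma=\{(0,w,\sigma)\mid0\le w\le w_B(\sigma)\}.$$

On $S_\sigma$, both $w$ and $v$ are $O(h)$.

*Step 2: A ruling between $A$ and $B$ is trapped.* Let $\sigma_2\in\{0,-\sigma_0\}$, let $|\sigma_3|\le2\sigma_0$, and let $\sigma_1$ lie strictly between $\sigma_2$ and $\sigma_3$. Let $R$ be a ruling with $\mu_R\neq0$ that meets $S_{\sigma_1}$. We claim that some ruling $R'$ through $S_{\sigma_2}$ satisfies

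$$p_{R'}(\sigma_3)=p_R(\sigma_3),\qquad|w_{R'}(\sigma_3)-w_R(\sigma_3)|\le25h. \tag{3.5}$$

For $\zeta\in[0,1]$ let $R_\zeta$ be the ruling through $(0,\zeta w_B(\sigma_2),\sigma_2)$, so that $R_0=A$ and $R_1=B$. None of these is $R$, because $p_R(\sigma_2)\ne0$. Thus

$$\Phi(\zeta,\sigma)=\big(p_{R_\zeta}(\sigma)-p_R(\sigma),\ w_{R_\zeta}(\sigma)-w_R(\sigma)\big)$$

is continuous and has no zero on the rectangle where $\zeta\in[0,1]$ and $\sigma$ is between $\sigma_2$ and $\sigma_3$. It has a continuous argument there.

On the side $\sigma=\sigma_2$, the first component of $\Phi$ is a nonzero constant. After a reflection we may assume that it is positive, and we take the argument on this side in $(-\pi/2,\pi/2)$. On the sides $\zeta=0$ and $\zeta=1$, the first component is $-p_R(\sigma)$, which vanishes only at $\sigma_1$ and changes sign there. At $\sigma_1$, the second component is negative for $\zeta=0$ and positive for $\zeta=1$. Therefore the argument is less than $-\pi/2$ at $(0,\sigma_3)$ and greater than $\pi/2$ at $(1,\sigma_3)$.

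It follows that the argument takes both values $\pm\pi/2$ on the side $\sigma=\sigma_3$. This gives two rulings through $S_{\sigma_2}$ that have the same $p$-coordinate as $R$ at $\sigma_3$, with $w$-coordinates on opposite sides of $w_R(\sigma_3)$. Their functions $p$ agree at $\sigma_2$ and $\sigma_3$, hence everywhere. Now (3.4) yields (3.5).

*Step 3: The product estimate.* Let $R$ be the ruling through an interior point of $S_0$, so that $\mu_R>0$. Apply Step 2 with $(\sigma_1,\sigma_2,\sigma_3)=(0,-\sigma_0,\sigma_0)$. By (3.3) and (3.5), the resulting ruling $R'$ through $S_{-\sigma_0}$ satisfies

$$\mu_{R'}=\mu_R/2,\qquad u_{R'}=u_R/2+O(h).$$

Again by (3.3),

$$v_R(\sigma_0)=-\sigma_0\mu_Ru_R+O(h),\qquad v_{R'}(\sigma_0)=-2\sigma_0\mu_{R'}u_{R'}+O(h)=-\tfrac12\sigma_0\mu_Ru_R+O(h).$$

By (3.5) and Lemma 3.2, these two values differ by $O(h)$. Hence $\mu_Ru_R=O(h)$, which is the second inequality in (ii).

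*Step 4: The affine estimate.* Let $\beta\in(0,1/4]$. Apply Step 2 to $R'$ with $\sigma_1=-\sigma_0$, $\sigma_2=0$, and $\sigma_3=-\sigma_0/(1-2\beta)$. Since $(\sigma_3+\sigma_0)/\sigma_3=2\beta$, we obtain a ruling $R''$ through $S_0$ with

$$\mu_{R''}=\beta\mu_R,\qquad u_{R''}=\beta u_R+O(h). \tag{3.6}$$

Let $R^*$ be the ruling through a maximizer of $\mu$ on $S_0$. Use (3.6) for $R$ with $\beta=1/4$, and for $R^*$ with $\beta=\mu_R/(4\mu_{R^*})$. This gives two rulings through $S_0$ with the same value of $\mu$. By (3.4), their values of $u$ differ by $O(h)$. Thus

$$u_R=\frac{u_{R^*}}{\mu_{R^*}}\,\mu_R+O(h),$$

which is the first inequality in (ii). Both inequalities extend to $t=a,b$ by continuity. □

**Theorem 3.4.** *Let $\Theta$ have closed graph, let $\bar x$ be strongly stable for $\bar P$, and let CLICQ hold at $\bar x$. Then, for every smooth homotopy and all sufficiently small $T>0$,*
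$$N(\gamma,\delta)=O(\delta^{-3/2})\qquad(\delta\to0).$$

*Proof.* By Lemmas 3.1 and 3.3, Lemma 2.3 applies to each coordinate of $\gamma$. The result follows from (2.2). □

**Corollary 3.5.** *Under the assumptions of Theorem 3.4, $\gamma$ has finite $q$-variation for every $q>3/2$, and $\gamma([0,T])$ has upper box dimension at most $3/2$. In particular, the path cannot fill a square.*

*Proof.* By (2.1), any partition has $O(2^{3i/2})$ increments with norm in $(2^{-i-1},2^{-i}]$, and we sum over $i$. The dimension bound follows from the definition of $N$. □

## 4. A lower bound that does not depend on the homotopy

Here and in section 6, $n=2$, $m=3$, $\bar x=0$, and

$$\bar f(x)=x_2,\qquad\bar F(x)=(x_1,0,x_2). \tag{4.1}$$

Thus $\ker D\bar F^\top=\mathbb Re_2$. Let $I_j=[1/(j+1),1/j]$, and let $I_j^*$ be the concentric interval of half the length.

**Theorem 4.1.** *Let $0<\delta_j\le2^{-j}$ for $j\in\mathbb N$, and let $V=B(0,1)$. There are a cone-valued mapping $\Theta:\mathbb R^3\rightrightarrows\mathbb R^3$ with closed graph and numbers $\varepsilon_0,c>0$ with the following properties.*

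(i) *The origin is strongly stable for $\bar P=\mathcal P^\Theta(\bar f,\bar F)$, and CLICQ holds there.*

(ii) *Let $P_t$, $t\in[0,T]$, be any smooth homotopy with $\|P_t-\bar P\|^V<\varepsilon_0$ for all $t$ and $F_2(\cdot,T)>0$ on $V$. Then*
$$N(\gamma,\delta_j)\ge c\,j^{-2}\delta_j^{-3/2}\quad\text{for all large } j.$$
*In particular, $\gamma$ has infinite length.*

*Proof. Construction.* Put $\tau_j=4\delta_j$ and $\nu_j=\tau_j^{-1/2}$. We use only indices $j\ge j_0$, with $j_0$ large. Let $E_j$ be the largest subinterval of $\nu_jI_j^*$ with endpoints in $2\pi\tau_j\mathbb Z$. Define the $1$-Lipschitz function

$$\phi_j(\xi)=\tau_j\sin(\xi/\tau_j)\ \text{ for }\xi\in E_j,\qquad\phi_j(\xi)=0\ \text{ otherwise}.$$

For $|p|\le1$ and $w\in I_j$ let

$$X(p,w)=\phi_j(p+\nu_jw),\qquad Y(p,w)=\nu_jX(p,w),$$

and let $X=Y=0$ for all other $w$. If $w\in I_j$ and $X(p,w)\ne0$, then $w$ is within $1/\nu_j$ of $I_j^*$, so its distance from the endpoints of $I_j$ exceeds $\tau_j$. Also $|X|\le\tau_j$ and $|Y|\le\tau_j^{1/2}\le1$ on $I_j$. Hence $X$ and $Y$ are continuous and tend to zero uniformly as $w\to0$. Define

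$$\Theta(y)=\big\{\lambda\,(-p,-Y(p,w),1)^\top\ \big|\ \lambda\ge0,\ |p|\le1,\ y=(X(p,w),\,w,\,pX(p,w))\big\}.$$

By continuity and compactness, the graph of $\Theta$ is closed. If $y\in\operatorname{dom}\Theta$ and $y_2\in I_j$, then all $\theta\in\Theta(y)$ satisfy $\theta_2=-\nu_jy_1\theta_3$, where $|\nu_jy_1|\le\tau_j^{1/2}$. For other $y$ they satisfy $\theta_2=0$. Thus $\limsup_{y\to0}\operatorname{span}\Theta(y)\subset\{\theta_2=0\}$, and CLICQ holds.

*Existence.* Let $P=\mathcal P^\Theta(f,F)$ with $\varepsilon=\|P-\bar P\|^V$ small. The constants in $O(\cdot)$ below are absolute. On $V$ define

$$a=\Big(1,-\frac{\partial_1f}{\partial_2f}\Big)^{\!\top},\qquad\sigma=\frac{DF_2\,a}{DF_1\,a},\qquad p_0=\frac{DF_3\,a}{DF_1\,a}.$$

The functions $\sigma$, $p_0$ and their first derivatives are $O(\varepsilon)$. The row vector $(-p,-Y,1)DF(x)$ is a multiple of $Df(x)$ exactly when it annihilates $a(x)$. The factor is then positive, since both vectors have second component $1+O(\varepsilon)$. So $x\in V$ is stationary if and only if there is $p\in[-1,1]$ with

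$$F_1(x)=X,\qquad F_3(x)=pX,\qquad p=p_0(x)-\sigma(x)Y, \tag{4.2}$$

where $X$ and $Y$ are evaluated at $(p,F_2(x))$. Given $\delta\in(0,1]$, the continuous mapping

$$(x,p)\mapsto\big(x_1-F_1(x)+X,\ \ x_2-F_3(x)+pX,\ \ p_0(x)-\sigma(x)Y\big)$$

sends $B(0,\delta)\times[-1,1]$ into itself for small $\varepsilon$. Brouwer's theorem yields a stationary point in $B(0,\delta)$.

*Uniqueness.* Let $(x,p)$ and $(x',p')$ solve (4.2) with $x,x'\in V$. Write $F(x)=(u,w,z)$ and $F(x')=(u',w',z')$, and assume $|u'|\le|u|$. Let $\Delta$ denote the primed quantity minus the unprimed one, and put $d=\Delta x$, $s=\|d\|$. Then

$$(\Delta u,\Delta w,\Delta z)=(d_1,0,d_2)+O(\varepsilon s). \tag{4.3}$$

If $u=0$, then $\Delta u=\Delta z=0$, and (4.3) gives $s=0$ for small $\varepsilon$. Otherwise $w\in I_j$ for some $j$, and we write $\tau=\tau_j$, $\nu=\nu_j$. Since $|\Delta u|,|\Delta z|\le2\tau$, (4.3) gives $s=O(\tau)$ and $|\Delta w|\le\tau$. Hence $w'\in I_j$ as well.

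Let $\sigma$ and $p_0$ now denote the values at $x$. The last equation of (4.2) gives

$$\Delta p=-\sigma\nu\,\Delta u+O(\varepsilon s),\qquad p'=p_0+O(\varepsilon\nu\tau). \tag{4.4}$$

Because $\Delta z=p'\Delta u+u\,\Delta p$, it follows that

$$\Delta z-p_0\Delta u=O(\varepsilon\nu\tau s). \tag{4.5}$$

Write $d=d_1a(x)+\beta e_2$. By Taylor's formula and the definitions of $p_0$ and $\sigma$,

$$\Delta z-p_0\Delta u=\beta(1+O(\varepsilon))+O(\varepsilon s^2),\qquad\Delta w-\sigma\Delta u=O(\varepsilon|\beta|+\varepsilon s^2).$$

With (4.5), $s=O(\tau)$, and $\nu\ge1$, this shows first $\beta=O(\varepsilon\nu\tau s)$ and then $\Delta w-\sigma\Delta u=O(\varepsilon\nu\tau s)$. Using (4.4) and $\nu^2\tau=1$, we obtain

$$\Delta(p+\nu w)=\nu(\Delta w-\sigma\Delta u)+O(\varepsilon s)=O(\varepsilon s).$$

As $\phi_j$ is $1$-Lipschitz, $\Delta u=O(\varepsilon s)$. By (4.5), $\Delta z=O(\varepsilon s)$. Now (4.3) gives $s=O(\varepsilon s)$, so $s=0$ for small $\varepsilon$. This proves (i).

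*The path.* Choose $\varepsilon_0$ so that the preceding arguments and Lemma 2.1 apply. Along a homotopy as in (ii), the functions $u(t)=F_1(\gamma(t),t)$, $w(t)=F_2(\gamma(t),t)$, and $p(t)=-\theta_1(t)/\theta_3(t)$ are continuous, and $w(0)=0<w(T)$.

For large $j$ there is a parameter interval on which $w$ stays in $I_j$ and runs from its left to its right endpoint. On this interval $u=\phi_j(p+\nu_jw)$, and $p+\nu_jw$ passes from below $E_j$ to above $E_j$. Consider the first times at which it reaches the successive extremal points of $\phi_j$. They delimit at least $c_1\nu_j/(j^2\tau_j)$ nonoverlapping intervals on which $u$ changes by $2\tau_j$, where $c_1>0$ is absolute.

We have $|u(t')-u(t)|\le2\|\gamma(t')-\gamma(t)\|+K|t'-t|$, with $K$ depending on the homotopy. At most $KT/\tau_j$ of the intervals are longer than $\tau_j/K$. On the others, $\gamma$ changes by at least $\tau_j/2=2\delta_j$. Since $\nu_j/j^2\to\infty$, the estimate follows from (2.1). Finally, $\delta_jN(\gamma,\delta_j)\to\infty$, which excludes finite length. □

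*Remark 4.2.* The homotopy $f(x,t)=x_2$, $F(x,t)=(x_1,t,x_2)$ is admissible for every small $T$. For $\delta_j=2^{-j}$, monotonicity of $N$ gives $N(\gamma,\delta)\ge c'\delta^{-3/2}/\log^2(1/\delta)$ for all small $\delta$. If $\omega$ is any positive function with $\omega(\delta)\to0$ as $\delta\to0$, choose $\delta_j$ with $\omega(\delta_j)\le j^{-6}$. Then $N(\gamma,\delta)$ is not $O(\omega(\delta)\delta^{-3/2})$. Hence no function of smaller order can replace $\delta^{-3/2}$ in Theorem 3.4.

## 5. Application to local minimizers over closed sets

Let $\Theta$ be associated with a closed set $C$, and consider

$$\min f(x)\quad\text{s.t.}\quad F(x)\in C.$$

This covers the convex constraints of [5, section 6], as well as M- and C-stationarity for complementarity constraints. For $\alpha\in[0,1]$ we say that $(\mathrm A_\alpha)$ holds if there is $K$ with

$$\langle\theta,y'-y\rangle\ge-K\|\theta\|\,\|y'-y\|^{1+\alpha}$$

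for all $y,y'\in C$ near $\bar F(\bar x)$ and all $\theta\in\Theta(y)$. Condition $(\mathrm A_0)$ always holds. For $\Theta=-N_C$, a convex set satisfies $(\mathrm A_1)$, and the epigraph of a $\mathcal C^{1,\alpha}$ function satisfies $(\mathrm A_\alpha)$.

We use the notation introduced before Lemma 3.1. CLICQ is not assumed, so $\mu$ may be discontinuous.

**Lemma 5.1.** *Let $\bar x$ be a strongly stable local minimizer at which GMFCQ holds. There is $\kappa>0$ such that $h\le\kappa s$ implies $h(\mu_2-\mu_1)\ge2\kappa s^2$.*

*Proof.* All local minimizers near $\bar x$ are stationary. Hence $\bar x$ is the only minimizer on some small ball $B\subset V$ centered at $\bar x$. By Lemma 2.2, we may shrink $W$ so that, for each $P\in W$, the point $\hat x(P)$ lies in $B$ and minimizes the objective function over the feasible points of $B$.

Let $h\le\kappa s$, take $\ell$ from (3.2), and put $q_i(x)=\mu_i(\ell(x)-t_i)+\kappa\|x-x^i\|^2$ for $i=1,2$. For small $\kappa$ and $T$ we have $P[\ell,q_i]\in W$, and (3.1) shows that $x^i=\hat x(P[\ell,q_i])$. Both $x^1$ and $x^2$ lie in $B$ and are feasible for these problems. With $f_i=f(x^i,t_i)$, minimality gives

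$$f_2-\mu_1h-\kappa s^2\ge f_1,\qquad f_1+\mu_2h-\kappa s^2\ge f_2.$$

Adding these inequalities proves the lemma. □

**Theorem 5.2.** *Let $\Theta$ have closed graph and be associated with a closed set $C$. Let $\bar x$ be a strongly stable local minimizer at which GMFCQ and $(\mathrm A_\alpha)$ hold, where $\alpha\in[0,1]$. Then, for every smooth homotopy and all sufficiently small $T>0$,*
$$N(\gamma,\delta)=O\big(\delta^{-(3-\alpha)/2}\big).$$

*Proof.* For $t_1<t_2$ let $y^i=F(x^i,t_i)$. Taylor's formula and stationarity give

$$\langle\theta(t_i),y^2-y^1\rangle=f_2-f_1-h\mu_i+O(s^2+h^2),\qquad i=1,2.$$

Subtracting and applying $(\mathrm A_\alpha)$ at both points, we get

$$h(\mu_2-\mu_1)\ge-K_1(s+h)^{1+\alpha}. \tag{5.1}$$

Now consider the $s$-steps of $\gamma$, with lengths $h_i$. Call a step *fast* if $h_i\le\kappa s$ and *slow* otherwise. There are at most $T/(\kappa s)$ slow steps. By (5.1), $\mu$ decreases over a slow step by at most $K_2h_i^\alpha\le K_2(\kappa s)^{\alpha-1}h_i$. By Lemma 5.1, it increases over a fast step by at least $2\kappa s^2/h_i$. Since $\mu$ is bounded, summation over all steps yields

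$$\sum_{\text{fast}}\frac{s^2}{h_i}=O(s^{\alpha-1}).$$

By the Cauchy–Schwarz inequality, the number of fast steps is at most

$$\Big(\sum_{\text{fast}}h_i\Big)^{1/2}\Big(\sum_{\text{fast}}\frac1{h_i}\Big)^{1/2}=O\big(s^{-(3-\alpha)/2}\big).$$

The result follows from (2.2). □

## 6. Sharpness for a constraint set with Hölder continuous normals

The mapping $\Theta$ of section 4 is not a normal cone mapping. We now attain the exponent of Theorem 5.2, including $3/2$, with the ordinary normal cone of an epigraph in $\mathbb R^3$.

The proof of Theorem 5.2 suggests the construction. The minimizer oscillates quickly while $\mu$ increases, and it then rests while $\mu$ returns to its former level. To keep strong stability, the function defining the epigraph will be strongly convex along all lines of small slope. For functions on $\mathbb R^2$ we write $\partial_\sigma^2=(\partial_1+\sigma\partial_2)^2$.

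**Lemma 6.1.** *There are $\bar\sigma,c\in(0,1]$ and $K>0$ such that, for each $\nu\ge1$, some $H_\nu\in\mathcal C^\infty(\mathbb R^2)$ has the following properties.*

(i) *$\partial_\sigma^2H_\nu\ge-1/2$ for $|\sigma|\le\bar\sigma$.*

(ii) *$|H_\nu(\xi,\zeta)|\le K\nu^2(1+|\xi|)$, and all first and second partial derivatives are bounded by $K\nu^2$.*

(iii) *$\partial_1H_\nu(\xi,\zeta)=-c\sin(\nu\zeta)$ if $|\xi|\le1/2$ and $\operatorname{dist}(\zeta,\mathbb Z)\le1/8$.*

*Proof.* Choose smooth $1$-periodic functions $a,b$ with $b(\zeta)=\zeta^2$ for $|\zeta|\le1/3$, $a(\zeta)=0$ for $|\zeta|\le1/4$, and $a(\zeta)=1$ for $1/3\le|\zeta|\le1/2$. There is $K_0>0$ such that, for $|\xi|\le2$,

$$\partial_\sigma^2\big(\xi^2a(\zeta)^2\big)=2a^2+8\sigma\xi aa'+\sigma^2\xi^2(a^2)''\ge a^2-K_0\sigma^2.$$

So $G_0=b(\zeta)+\xi^2a(\zeta)^2/K_0$ satisfies $\partial_\sigma^2G_0\ge a^2/K_0+\sigma^2(b''-1)$ there. At every point, $b''=2$ or $a=1$. Hence $\partial_\sigma^2G_0\ge0$ for $|\xi|\le2$ and $|\sigma|\le\bar\sigma$, if $\bar\sigma$ is small.

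Put $G=\chi(\xi)G_0+\rho(\xi)$. Here $\chi$ is smooth, equals $1$ on $[-2,2]$, and vanishes outside $[-3,3]$. The function $\rho$ is smooth and convex, vanishes on $[-1,1]$, and is affine on both components of $\{|\xi|\ge4\}$. We choose $\rho''$ so large on $2\le|\xi|\le3$ that $\partial_\sigma^2G\ge0$ on all of $\mathbb R^2$ for $|\sigma|\le\bar\sigma$.

Finally, let $E=\beta(\xi)\varphi(\zeta)\sin(\nu\zeta)$. Here $\beta$ is smooth, is supported in $(-1,1)$, and equals $\xi$ for $|\xi|\le1/2$. The function $\varphi$ is smooth and $1$-periodic, is supported where $\operatorname{dist}(\zeta,\mathbb Z)<1/4$, and equals $1$ where this distance is at most $1/8$. For some $K_1\ge1$ and all $|\sigma|\le1$ we have $|\partial_\sigma^2E|\le K_1(1+\sigma^2\nu^2)$. Near the support of $E$ we have $G=b(\zeta)$ and $\partial_\sigma^2G=2\sigma^2$. Thus $H_\nu=\nu^2G-cE$ with $c=1/(2K_1)$ satisfies (i)–(iii). □

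**Theorem 6.2.** *Let $\alpha\in[0,1)$ and $0<\delta_j\le2^{-j}$ for $j\in\mathbb N$. There is $g\in\mathcal C^1(\mathbb R^2)$ with locally $\alpha$-Hölder continuous gradient and $g(u,0)=u^2$ such that, for $C=\{y\mid y_3\ge g(y_1,y_2)\}$ and $\Theta=-N_C$, the homotopy*

$$P_t:\quad\min x_2\quad\text{s.t.}\quad(x_1,t,x_2)\in C$$

*has the following properties.*

(i) *The origin is a strongly stable minimizer of $P_0$, and CLICQ and $(\mathrm A_\alpha)$ hold.*

(ii) *There is $c'>0$ such that, for every small $T>0$,*
$$N(\gamma,\delta_j)\ge c'j^{-5}\delta_j^{-(3-\alpha)/2}\quad\text{for all large } j.$$
*In particular, $\gamma$ has infinite length.*

*Proof. Construction.* With $c$ from Lemma 6.1, put

$$\tau_j=2\delta_j/c,\qquad\nu_j=j^{-3}\tau_j^{(\alpha-1)/2}.$$

Then $\nu_j\to\infty$, $j^4\tau_j\to0$, and $\tau_j\nu_j^2=j^{-6}\tau_j^\alpha$. Choose smooth functions $\psi_j:\mathbb R\to[0,1]$ that are supported in the interior of $I_j$, equal $1$ on $I_j^*$, and satisfy $\psi_j'=O(j^2)$, $\psi_j''=O(j^4)$. For a large $j_0$ define

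$$g(u,w)=u^2+\sum_{j\ge j_0}g_j(u,w),\qquad g_j(u,w)=\psi_j(w)\,\tau_j^2H_{\nu_j}(u/\tau_j,w/\tau_j).$$

On any strip where $u$ is bounded, Lemma 6.1 (ii) shows that $g_j$ and $Dg_j$ are $O(j^2\tau_j\nu_j^2)=O(j^{-4})$ and that $D^2g_j=O(\nu_j^2)$. By interpolation, the $\alpha$-Hölder seminorm of $Dg_j$ is $O(j^2\tau_j^{1-\alpha}\nu_j^2)=O(j^{-4})$. So the series converges in $\mathcal C^{1,\alpha}$ on each such strip. Moreover, $g(u,0)=u^2$ and $Dg(0)=0$.

For $|u|\le1$ and $|\sigma|\le\bar\sigma$, Lemma 6.1 (i) and (ii) give $\partial_\sigma^2g_j\ge-1/2-O(j^4\tau_j\nu_j^2)\ge-1$ if $j_0$ is large. The $g_j$ have disjoint supports, so $\partial_\sigma^2$ of every partial sum of $g$ is at least $1$ there. Integrating along segments and passing to the limit, we obtain

$$g(z')-g(z)-Dg(z)(z'-z)\ge\tfrac12(z_1'-z_1)^2 \tag{6.1}$$

for all $z,z'\in\mathbb R^2$ with $|z_1|,|z_1'|\le1$ and $|z_2'-z_2|\le\bar\sigma|z_1'-z_1|$.

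*Proof of* (i). We have $\Theta(y)=\mathbb R_+(-Dg(y_1,y_2),1)^\top$ on the graph of $g$ and $\Theta(y)=\{0\}$ above it. Hence $\Theta$ has closed graph and satisfies $(\mathrm A_\alpha)$. Also $\limsup_{y\to0}\operatorname{span}\Theta(y)=\mathbb Re_3$, so CLICQ holds.

The problem $P_0$ has the data (4.1) and minimizes $x_2$ subject to $x_2\ge x_1^2$. Let $V=B(0,1/2)$. By Lemma 2.2, every $P$ with $\varepsilon=\|P-P_0\|^V$ sufficiently small has a stationary point in any prescribed ball around the origin.

Let $x,x'\in V$ be stationary for $P=\mathcal P^\Theta(f,F)$, with Lagrange vectors $\theta,\theta'$. Put $y=F(x)$, $y'=F(x')$, $d=x'-x$, and $s=\|d\|$. The second component of the stationarity equation shows that $\theta_3,\theta_3'\in[1/2,2]$ for small $\varepsilon$. In particular, $y$ and $y'$ lie on the graph of $g$.

Since $y'-y=(d_1,0,d_2)+O(\varepsilon s)$ and $g$ is locally Lipschitz, we have $s=O(|y_1'-y_1|)$ and $|y_2'-y_2|\le\bar\sigma|y_1'-y_1|$ for small $\varepsilon$. Apply (6.1) in both directions, and then use Taylor's formula and stationarity:

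$$\tfrac12(y_1'-y_1)^2\le\langle\theta,y'-y\rangle+\langle\theta',y-y'\rangle=(Df(x)-Df(x'))d+O(\varepsilon s^2)=O(\varepsilon s^2).$$

Hence $s=0$ for small $\varepsilon$, and the origin is strongly stable.

*Proof of* (ii). Let $j$ be large, $t\in I_j^*$, and $\operatorname{dist}(t/\tau_j,\mathbb Z)\le1/8$. By Lemma 6.1 (iii),

$$\partial_1g(u,t)=2u-2\delta_j\sin(\nu_jt/\tau_j)\qquad\text{for }|u|\le\tau_j/2.$$

The zero $u$ of this expression satisfies $|u|\le\delta_j\le\tau_j/2$, and $(u,g(u,t))\in V$ is stationary for $P_t$. By uniqueness,

$$\gamma_1(t)=\delta_j\sin(\nu_jt/\tau_j).$$

The set of these $t$ contains at least $c_1/(j^2\tau_j)$ disjoint intervals of length $\tau_j/4$, with $c_1>0$ absolute. Each of them contains $\lfloor\nu_j/(8\pi)\rfloor$ full periods of the sine, and within each period $\gamma_1$ varies by $2\delta_j$. By (2.1),

$$N(\gamma,\delta_j)\ge c_2\,\frac{\nu_j}{j^2\tau_j}=c_2\,j^{-5}\tau_j^{-(3-\alpha)/2}$$

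for some $c_2>0$ and all large $j$. Since $\alpha<1$, we have $\delta_jN(\gamma,\delta_j)\to\infty$, so the length is infinite. □

*Remark 6.3.* The choices of $\delta_j$ from Remark 4.2 apply here too. For each $\alpha\in[0,1)$, no function of smaller order can replace $\delta^{-(3-\alpha)/2}$ in Theorem 5.2, even under CLICQ. A single example attains this order for all small $\delta$ up to a factor $\log^5(1/\delta)$.
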